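# BIAS CORRECTED FUNCTIONAL ESTIMATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: A Short Proof for Bias Correction

## SUMMARY

Newey, Hsieh, and Robins (1998) showed that an influence function correction lets a kernel plug-in estimator be $\sqrt n$-consistent without undersmoothing. We give a short, self-contained proof of this result, their Theorem 2.2, under their conditions. These are i.i.d. data, a smooth density, a smooth higher order kernel with bounded support, restrictions on the bandwidth, and linearizations of the functional and its influence function with quadratic error in a supremum norm on a compact set. At each data point we split the kernel estimator into earlier observations, later observations, and the point itself. The empirical process remainder then becomes two sums of uncorrelated terms and a diagonal, so no V-statistic projection is needed. The remainder bound is obtained in expectation, and hence also in probability.

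*Key words and phrases.* Bias correction, influence function, kernel estimation, martingale, stochastic equicontinuity, undersmoothing.

## 1. Introduction

A functional of a kernel density estimator typically inherits the bias of that estimator, so $\sqrt n$-consistency calls for a smaller bandwidth than one would use for the density itself. Newey, Hsieh, and Robins (1998), henceforth NHR, showed how to avoid this by adding a correction based on the estimated influence function, generalizing a construction of Bickel and Ritov (1988). Their Theorem 2.2 is the main result for this correction. It bounds the remainder of the corrected estimator and deduces asymptotic linearity. In this paper we give a simpler proof of both conclusions.

The difficulty is that one sample is used twice, first to estimate the influence function and then to average it. With two independent samples the resulting error would be a sum of uncorrelated terms. We observe that this is nearly true with one sample. The kernel estimator is a sum, and to first order the error is linear in that sum. The part due to earlier observations is therefore a martingale. The part due to later observations is the same martingale with the sample read backwards. What is left is the effect of each observation on itself, which is bounded term by term.

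Several other approaches to this error are known. NHR follow Newey and McFadden (1994) in using a V-statistic projection. Sample splitting, as in Klaassen (1987) and Newey and Robins (2018), gives an easy proof for a different estimator. Kandasamy et al. (2015) also change the estimator, to a leave-one-out version that they analyze by the Efron–Stein inequality. The closest alternative that keeps the estimator is the stability argument of Chen, Syrgkanis, and Austern (2022), related to the second moment bounds of Feldman and Vondrák (2018) and Bousquet, Klochkov, and Zhivotovskiy (2020).

Our ingredients also have a history. Summing over $j<i$ to turn a U-statistic into a martingale is classical; see Hall (1984). Evaluating an influence function estimated from earlier observations is the idea behind the online estimators of Luedtke and van der Laan (2016). What we add is that, for the NHR estimator, this ordering can be applied directly in both directions, with no projection and no change of estimator. We also prove the uniform convergence rate that NHR cite. That proof is the standard grid argument, as in Newey (1994), combined with the usual Jensen bound for maxima, as in Van der Vaart and Wellner (1996, Section 2.2).

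Section Two states the conditions and the theorem. Section Three explains the argument and compares it with earlier ones. Section Four concludes, and the Appendix contains the complete proof.

## 2. The Bias Corrected Estimator

Let $z_1,\dots,z_n$ be i.i.d. in $\mathbb R^r$, with distribution $F_0$, density $f_0$, and empirical distribution $\hat P$. For a kernel $K$ and bandwidth $h=h_n$ put

$$
K_h(u)=h^{-r}K(u/h),\qquad \hat f(z)=\frac1n\sum_{j=1}^nK_h(z-z_j),
$$

and let $\hat F$ be the signed measure with density $\hat f$. We write functionals in terms of densities. The parameter is $\mu_0=\mu(f_0)$, and $\delta(z,f)$ denotes the influence function of $\mu$ at $f$. With $\delta(z)=\delta(z,f_0)$ and $\hat\delta(z)=\delta(z,\hat f)$, the NHR estimator is

$$
\tilde\mu=\mu(\hat f)+\int\hat\delta(z)(\hat P-\hat F)(dz).\tag{2.1}
$$

Let $\psi(z)=\delta(z)-E[\delta(z_1)]$. Adding and subtracting terms gives

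$$
\sqrt n(\tilde\mu-\mu_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+R_n+D_n,\tag{2.2}
$$

where

$$
R_n=\sqrt n\Big\{\mu(\hat f)-\mu_0-\int\delta(z)[\hat f(z)-f_0(z)]\,dz\Big\},\qquad
D_n=\sqrt n\int[\hat\delta(z)-\delta(z)](\hat P-\hat F)(dz).
$$

### 2.1 Regularity Conditions

Fix a compact set $\mathcal Z\subset\mathbb R^r$ and integers $d\ge0$ and $s\ge2$. With $\lambda$ denoting a multi-index, define the seminorm

$$
\|g\|=\max_{|\lambda|\le d}\ \sup_{x\in\mathcal Z}|\partial^\lambda g(x)|.
$$

The first condition linearizes the functional.

**Assumption 1:** There are a constant $C$ and a set containing $f_0$, and containing $\hat f$ with probability tending to one, on which

$$
\Big|\mu(f)-\mu_0-\int\delta(z)[f(z)-f_0(z)]\,dz\Big|\le C\|f-f_0\|^2 .
$$

The next two conditions govern the accuracy of $\hat f$.

**Assumption 2:** $K$ has bounded support and is $d$ times differentiable, with Lipschitz derivatives of order $d$. Also $\int K(u)\,du=1$, and $\int K(u)u^\lambda du=0$ for $0<|\lambda|<s$.

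**Assumption 3:** $f_0$ is $s+d$ times continuously differentiable on $\mathbb R^r$.

The last condition linearizes the influence function. It requires no smoothness in $z$.

**Assumption 4:** There are a bounded function $b(z)$ vanishing outside $\mathcal Z$, and a function $D(z,g)$ linear in $g$ on a vector space containing $f_0$, with $|D(z,g)|\le b(z)\|g\|$ on that space. For small enough $h$, with probability one, the space contains each $K_h(\cdot-z_j)$ and

$$
|\hat\delta(z)-\delta(z)-D(z,\hat f-f_0)|\le b(z)\|\hat f-f_0\|^2\quad\text{for all } z.
$$

These are Assumptions 1–4 of NHR, less some parts that we do not use, such as symmetry of $K$ and global bounds on the derivatives of $f_0$. We have made two points of their wording explicit. The moment condition on $K$ excludes $\lambda=0$. The bound on $D$ applies to linear combinations such as $\hat f-f_0$, as it does in their equation (A.2). Like NHR, we leave measurability implicit.

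An example of the kind they consider is the trimmed average density $\mu(f)=\int_{\mathcal Z}f(z)^2dz$. It satisfies Assumptions 1 and 4 with $d=0$, $b(z)=2\cdot1(z\in\mathcal Z)$, $\delta(z,f)=b(z)f(z)$, and $D(z,g)=b(z)g(z)$.

### 2.2 $\sqrt n$-Consistency

Let

$$
\rho_n^2=\frac{\ln n}{nh^{r+2d}}+h^{2s}.
$$

**Theorem 2.1:** *Suppose that Assumptions 2–4 hold, $h\to0$, and $nh^{r+2d}/\ln n\to\infty$. Then there is a constant $C$ such that, for all large $n$,*

$$
E|D_n|\le C\sqrt n\rho_n^2=C\Big(\frac{\ln n}{\sqrt n\,h^{r+2d}}+\sqrt n\,h^{2s}\Big).\tag{2.3}
$$

*If in addition Assumption 1 holds, $\ln n/(\sqrt n\,h^{r+2d})\to0$, and $\sqrt n\,h^{2s}\to0$, then*

$$
\sqrt n(\tilde\mu-\mu_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+o_p(1).
$$

NHR's Theorem 2.2 asserts that $D_n=O_p(\sqrt n\rho_n^2+h^s)$, together with the same second conclusion. It follows from Theorem 2.1 by Markov's inequality.

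The consequence for undersmoothing is the one they drew. The bandwidth that balances squared bias and variance for the $d$th derivatives of $\hat f$ is proportional to $n^{-1/(r+2d+2s)}$. For that choice,

$$
\sqrt n\rho_n^2=O\big(n^{1/2-2s/(r+2d+2s)}\ln n\big),
$$

which tends to zero when $s>d+r/2$. If also $E[\psi(z_1)^2]<\infty$, then $\tilde\mu$ is $\sqrt n$-consistent and asymptotically normal at that bandwidth.

## 3. Using the Sample Twice

Define

$$
k_j=K_h(\cdot-z_j)-f_0,\qquad S_m=\sum_{j=1}^mk_j,\qquad \xi(z,g)=D(z,g)-\int D(u,g)F_0(du),\tag{3.1}
$$

with $S_0=0$, so that $\hat f-f_0=S_n/n$. Up to terms bounded by a multiple of $\sqrt n\|\hat f-f_0\|^2$, the remainder $D_n$ equals $n^{-3/2}\sum_i\xi(z_i,S_n)$. By linearity,

$$
\sum_{i=1}^n\xi(z_i,S_n)
=\underbrace{\sum_{i=1}^n\xi(z_i,S_{i-1})}_{\text{earlier}}
+\underbrace{\sum_{i=1}^n\xi(z_i,k_i)}_{\text{own}}
+\underbrace{\sum_{i=1}^n\xi(z_i,S_n-S_i)}_{\text{later}}.\tag{3.2}
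$$

In the first and third sums, $z_i$ is independent of the function at which $\xi(z_i,\cdot)$ is evaluated. Since $\xi(z_i,g)$ has mean zero for every fixed $g$, each of these sums has uncorrelated terms.

The middle sum corresponds to the leave-in bias of Cattaneo and Jansson (2018), and in general no cancellation can be expected in it. For the trimmed average density, its contribution to $D_n$ has mean

$$
\frac{2K(0)\Pr(z_1\in\mathcal Z)}{\sqrt n\,h^r}+O(n^{-1/2}).
$$

Equation (3.2) replaces four steps of the NHR proof:

1. The error $\hat f-f_0$ is split at $E[\hat f]$.
2. The nonrandom part is treated by Chebyshev's inequality.
3. The random part is treated by a V-statistic projection result (Newey and McFadden, 1994, Lemma 8.4).
4. The projection is identified by proving that $D(z,\cdot)$ commutes with expectation. This takes a separate lemma, based on approximation by finitely supported measures.

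All four steps serve to center the double sum in both of its indices. In (3.2) it is centered only in $i$, which holds by the definition of $\xi$. The $k_j$ need not have mean zero, and no expectation is moved inside $D$.

The stability argument also avoids projections, and it covers nonlinear first steps, which ours does not. It introduces independent copies of the data, compares estimators in which one and then two observations have been replaced, and bounds the covariances between summands. In (3.2) there are no copies, and within the two ordered sums the covariances are exactly zero.

Each of these proofs of NHR's theorem also needs a convergence rate for $\|\hat f-f_0\|$. NHR take it from Lemma 8.10 of Newey and McFadden (1994). We prove it in mean square in Lemma A.2.

## 4. Conclusion

Under the NHR conditions, the corrected kernel estimator can be analyzed with one decomposition and one mean-square rate. The decomposition uses only that the first step is a sample average and that $\xi$ is linear, bounded, and centered, so Lemma A.1 is stated without reference to kernels. We have not revisited the other results of NHR, which concern the uncorrected plug-in estimator, twicing kernels, series estimators, and semiparametric m-estimators.

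## Appendix: Proofs

Below, $C$ denotes a finite constant that may change between occurrences and does not depend on $n$, $m$, $h$, or $x$. In Lemma A.2 and the proof of the theorem, $n$ is taken large enough that $n\ge3$, $h\le1$, and $nh^{r+2d}\ge1$. Then

$$
\frac1{nh^{r+d}}\le\rho_n^2,\qquad \frac1{\sqrt n}\le\rho_n,\qquad h^s\le\rho_n.\tag{A.1}
$$

**Lemma A.1:** *Let $z_1,\dots,z_n$ be i.i.d., let $k_j=k(z_j)$ take values in a vector space with seminorm $\|\cdot\|$, and let $S_m=\sum_{j\le m}k_j$. Suppose that $\xi(z,g)$ is linear in $g$, that $|\xi(z,g)|\le B\|g\|$, and that $E[\xi(z_1,g)]=0$ for each fixed $g$. Then*

$$
E\Big|\sum_{i=1}^n\xi(z_i,S_n)\Big|\le nB\,E\|k_1\|+2B\Big(\sum_{m<n}E\|S_m\|^2\Big)^{1/2}.
$$

*Proof:* Assume that the right side is finite, and use (3.2). The middle sum has expected absolute value at most $nB\,E\|k_1\|$. The $i$th term of the first sum is a function of $z_1,\dots,z_i$ with mean zero given $z_1,\dots,z_{i-1}$. These terms are therefore uncorrelated, and

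$$
E\Big[\Big(\sum_{i=1}^n\xi(z_i,S_{i-1})\Big)^2\Big]=\sum_{i=1}^nE[\xi(z_i,S_{i-1})^2]\le B^2\sum_{m<n}E\|S_m\|^2 .
$$

Reversing the order of the observations turns the first sum into the third, so the two have the same distribution. The triangle and Cauchy–Schwarz inequalities give the result. QED.

**Lemma A.2:** *Suppose that Assumptions 2 and 3 hold, $h\to0$, and $nh^{r+2d}/\ln n\to\infty$. Then for all large $n$, the sums in (3.1) satisfy $E\|S_m\|^2\le Cn^2\rho_n^2$ for every $m\le n$.*

*Proof:* There are finitely many $\lambda$ with $|\lambda|\le d$, so it suffices to treat one. For $x\in\mathcal Z$ put

$$
Y_j(x)=\partial^\lambda K_h(x-z_j),\qquad W(x)=\sum_{j\le m}\{Y_j(x)-E[Y_j(x)]\}.
$$

The derivatives of $f_0$ up to order $s+d$ are bounded on bounded sets. Integration by parts, Taylor's theorem, and the moment conditions on $K$ thus give

$$
|E[Y_j(x)]-\partial^\lambda f_0(x)|=\Big|\int K(u)\{\partial^\lambda f_0(x-hu)-\partial^\lambda f_0(x)\}\,du\Big|\le Ch^s .
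$$

Since $\partial^\lambda K$ is Lipschitz with bounded support,

$$
|Y_j(x)|\le Ch^{-r-d},\qquad
E[Y_j(x)^2]=h^{-r-2|\lambda|}\int[\partial^\lambda K(u)]^2f_0(x-hu)\,du\le Ch^{-r-2d}.
$$

Also, $Y_j$ has Lipschitz constant at most $Ch^{-r-d-1}\le Cn^2$, so $W$ has Lipschitz constant at most $Cn^3$. Choose a set $\mathcal G\subset\mathcal Z$ of at most $Cn^{3r}$ points such that every point of $\mathcal Z$ is within $n^{-3}$ of $\mathcal G$. With $M=\max_{x\in\mathcal G}|W(x)|$,

$$
\sup_{x\in\mathcal Z}|\partial^\lambda S_m(x)|\le M+C+Cnh^s\le M+Cn\rho_n.\tag{A.2}
$$

To bound $M$, let $\theta=(h^{r+2d}\ln n/n)^{1/2}$. For large $n$,

$$
\theta\,|Y_j(x)-E[Y_j(x)]|\le C\Big(\frac{\ln n}{nh^r}\Big)^{1/2}\le1 .
$$

By independence and the inequality $e^t\le1+t+t^2$ for $|t|\le1$,

$$
E[e^{\pm\theta W(x)}]\le(1+C\theta^2h^{-r-2d})^m=(1+C\ln n/n)^m\le n^C .
$$

The function $\cosh\sqrt t=\sum_{l\ge0}t^l/(2l)!$ is convex on $[0,\infty)$, so by Jensen's inequality

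$$
\cosh\big(\theta\sqrt{E[M^2]}\big)\le E[\cosh(\theta M)]\le\sum_{x\in\mathcal G}E[\cosh(\theta W(x))]\le n^C .
$$

Using $\cosh t\ge e^t/2$ and taking logarithms, we obtain

$$
E[M^2]\le C(\ln n/\theta)^2=Cn\ln n/h^{r+2d}\le Cn^2\rho_n^2 .
$$

The conclusion follows from (A.2). QED.

**Proof of Theorem 2.1:** Let $g=\hat f-f_0=S_n/n$ and $e(z)=\hat\delta(z)-\delta(z)-D(z,g)$. Writing $\hat P-\hat F=(\hat P-F_0)-(\hat F-F_0)$ in the term that involves $D$ gives

$$
\frac{D_n}{\sqrt n}=\frac1{n^2}\sum_{i=1}^n\xi(z_i,S_n)-\int D(z,g)g(z)\,dz+\int e(z)(\hat P-\hat F)(dz).\tag{A.3}
$$

By Assumption 4, $|D(z,g)g(z)|$ and $|e(z)|$ are both at most $b(z)\|g\|^2$, where $b$ is bounded and vanishes outside $\mathcal Z$. The total variation of $\hat P-\hat F$ is at most $1+\int|K(u)|\,du$. Hence the last two terms of (A.3) are at most $C\|g\|^2$ in absolute value, and $E\|g\|^2\le C\rho_n^2$ by Lemma A.2.

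For the first term, apply Lemma A.1 with $B=2\sup_zb(z)$. Since $\|k_1\|\le Ch^{-r-d}$, Lemma A.2 and (A.1) give

$$
\frac1{n^2}E\Big|\sum_{i=1}^n\xi(z_i,S_n)\Big|\le C\Big(\frac1{nh^{r+d}}+\frac{\rho_n}{\sqrt n}\Big)\le C\rho_n^2 .
$$

This proves (2.3).

Under Assumption 1, $|R_n|\le C\sqrt n\|g\|^2$ with probability tending to one. By Markov's inequality, $R_n$ and $D_n$ are then both $O_p(\sqrt n\rho_n^2)$. The additional bandwidth conditions say that $\sqrt n\rho_n^2\to0$, so the second conclusion follows from (2.2). QED.
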